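# Positive Parts and Heaviside Functions of Separated Tensors: Rank Bounds Independent of the Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we show that the pointwise operations used to impose bounds on a tensor approximately preserve the separated form, uniformly in the number of variables. Let $u$ be a real tensor of canonical rank $r$ on a product of $d$ probability spaces. Its Heaviside function can be approximated in $L^2$ within $\varepsilon$, and its positive part within $\varepsilon\|u\|$, by pointwise nonnegative tensors of canonical rank $(2/\varepsilon)^{\mathrm{poly}(r)}$. This rank depends neither on $d$, nor on the spaces, nor on the conditioning of the decomposition. Hence nonnegativity can be imposed exactly on a tensor product approximation, with additional error $\varepsilon\|u\|$, at a rank independent of the order. Constant two-sided bounds can be imposed at the same rank with complex factors, and at $d+1$ times this rank with real factors. In the latter case a growth like $d^{1/18}$ is unavoidable. For the Heaviside function, the exponent must grow at least linearly with $r$, and no order-independent bound holds in the tensor train format. These are rank estimates, and no bound on computational cost is claimed.

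*Key words:* Tensor product approximation; Canonical rank; Pointwise constraints; Positive part; Heaviside function; Curse of dimensionality

## 1. Introduction

A function of $d$ variables has a separated representation of rank $r$ if it can be written

$$u=\sum_{j=1}^r w_j^1\otimes\dots\otimes w_j^d. \tag{1}$$

Sums and products of such functions are again separated, with ranks that do not involve $d$. This is the basis of numerical calculus in high dimension [2]. Many applications also require inequalities. A density has to be nonnegative, and a diffusion coefficient has to stay between two positive constants.

Nouy and Falcó [15] impose such bounds by penalization. The first two derivatives of their penalty involve the positive part $[u]_+$ and the Heaviside function $H(u)=1_{\{u>0\}}$, which they evaluate on the full tensor. They identify this as the obstacle to high dimensions, and ask for ways of performing these operations in separated form. Any such method depends on a prior question: do $[u]_+$ and $H(u)$ have separated approximations whose rank stays under control as $d$ grows?

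Several methods presuppose that they do, or that constrained approximations of small rank exist. They include truncated iterations for the sign function [8], alternating projections [5, 18] and positivity corrections for kinetic equations [13].

We know of two general ways to obtain a rank estimate. The first is to replace the nonlinearity by a polynomial of degree $p$, which gives rank $\binom{p+r}{r}$. The degree then depends on $\|u\|_\infty/\|u\|$, which can be exponential in $d$, and, for $H$, on the mass of $u$ near zero. The second is to partition each variable into classes, as in packing and regularity lemmas for semialgebraic relations [9, 11]. This needs no assumption on $u$, but it gives a rank $(rd/\varepsilon)^{O(rd)}$. Another difficulty is that the terms of (1) may be arbitrarily large compared with their sum [7].

In this paper, we prove the bound $(2/\varepsilon)^{\mathrm{poly}(r)}$ for every real tensor of rank $r$ and every product probability measure. For fixed $r$, this is an algebraic rate of convergence whose exponent and constant are both independent of $d$. We also find that one-sided and two-sided constraints behave differently. With real factors, the first can be imposed at a rank independent of $d$, whereas the second costs a power of $d$ in the worst case.

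The proof starts by taking logarithms of the factors. Then $H(u)$ becomes the sign of an exponential sum, evaluated at a sum of $d$ independent vectors of $\mathbb R^r$. An entropy argument reduces this to a controlled number of finitely valued vectors. The main step shows that the curved region where the exponential sum is positive can then be replaced by a polyhedral set with few faces. Such sets have short expansions in characters, and characters are elementary tensors.

The paper is organized as follows. Section 2 states the results and section 3 contains some preliminary lemmas. Section 4 proves the polyhedral approximation. Sections 5 and 6 treat the Heaviside function and the positive part. Section 7 gives examples proving the lower bounds.

## 2. Tensor product spaces and main results

### 2.1. Notation

Let $(\Omega_k,\mu_k)$, $1\le k\le d$, be probability spaces. Let $\mu$ be their product and let $V=L^2(\mu)$, with norm $\|\cdot\|$. Finite sets with uniform measures give arrays with the normalized Frobenius norm.

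We denote by $\mathcal R_m$ the set of sums of at most $m$ elementary tensors with real square integrable factors. We denote by $\mathcal R_m^{\mathbb C}$ the set of real-valued sums of at most $m$ elementary tensors with complex factors. Inequalities between tensors refer to their values, not to their factors.

The letters $c,C$ denote positive constants, which are absolute unless otherwise stated. We write $\mathrm{poly}(r)$ for a quantity bounded by $Cr^C$. Given $r$ and $0<\varepsilon<1$, a quantity is called *moderate* if it is at most $(2/\varepsilon)^{\mathrm{poly}(r)}$. We write $[n]=\{1,\dots,n\}$.

### 2.2. Pointwise operations

**Theorem 2.1.** *Let $u\in\mathcal R_r$ and let $\Phi:\mathbb R\to[0,1]$ be nondecreasing, for instance $\Phi=H$. There is a moderate integer $R$ such that $\|\Phi(u)-v\|\le\varepsilon$ holds*

*(i) for some $v\in\mathcal R_R$ with $v\ge0$;*

*(ii) for some $v\in\mathcal R_R^{\mathbb C}\cap\mathcal R_{(d+1)R}$ with $0\le v\le1$.*

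**Theorem 2.2.** *Let $u\in\mathcal R_r$. There are a moderate $R$ and $v\in\mathcal R_R$ such that $v\ge0$ and $\|[u]_+-v\|\le\varepsilon\|u\|$.*

### 2.3. Constrained approximations

Let $e_r(u)=\inf_{w\in\mathcal R_r}\|u-w\|$, and let $P_K$ be the projection onto a closed convex set $K\subset V$. The main case of the next result is $u\in K$, where $P_Ku=u$.

**Corollary 2.3.** *There is a moderate $R$ such that the following holds for every $u\in V$.*

*(i) If $K=\{v\ge0\}$, some $v\in K\cap\mathcal R_R$ satisfies $\|P_Ku-v\|\le e_r(u)+\varepsilon\|u\|$.*

*(ii) If $K=\{\alpha\le v\le\beta\}$ with constants $\alpha<\beta$, some $v\in K\cap\mathcal R_R^{\mathbb C}\cap\mathcal R_{(d+1)R}$ satisfies $\|P_Ku-v\|\le e_r(u)+\varepsilon(\beta-\alpha)$.*

*Proof.* Take a nearly optimal $w\in\mathcal R_r$. After projecting $u$ onto the line of $w$, we may assume $\|w\|\le\|u\|$. Since $\|P_Ku-P_Kw\|\le\|u-w\|$, it suffices to approximate $P_Kw$, which is done by Theorems 2.2 and 2.1(ii). ■

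The following theorem gives the limits of these results.

**Theorem 2.4.** *(i) On $\{-1,1\}^d$ with the uniform measure, there is $u\in\mathcal R_2$ such that every $v\in\mathcal R_R$ with $0\le v\le1$ and $\|H(u)-v\|\le1/6$ has $R\ge cd^{1/18}$.*

*(ii) For $d=2$ and odd $r\ge3$, there is $u\in\mathcal R_r$, on a product of tori, such that $e_R(H(u))\ge c_rR^{-1/(r-1)}$ for all $R\ge1$.*

*(iii) For even $d$ and odd $r\ge3$, there is $u$ with tensor train ranks at most $r$, on a product of tori, such that every $v$ with $\|H(u)-v\|\le1/6$ has a tensor train rank at least $c_rd^{(r-1)/2}$.*

## 3. Preliminary lemmas

### 3.1. Sign vectors

We use the classical fact that $h$ affine forms on $\mathbb R^r$ take at most $(2h+1)^r$ sign vectors in $\{-,0,+\}^h$. The next lemma is a weak form of Haussler's packing theorem [11].

**Lemma 3.1.** *Let $Z$ be a random vector of $\mathbb R^r$, let $\ell=(\ell_1,\dots,\ell_q)$ be random linear forms independent of $Z$, and let $0<\zeta<1$. There is a partition of $\mathbb R^r$ into at most $(3qr/\zeta)^{2r}$ Borel classes with the following property. If $Z'$ is redrawn from the law of $Z$ conditioned on the class of $Z$, then $\ell(Z)$ and $\ell(Z')$ have the same sign vector with probability at least $1-\zeta$.*

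*Proof.* Take $k=\lceil2qr^2/\zeta^2\rceil$ independent copies $\ell^i$ of $\ell$, and let $\sigma_i$ be the sign vector of $\ell^i(Z)$. Given the forms, $(\sigma_1,\dots,\sigma_k)$ has entropy at most $r\log(2kq+1)\le k\zeta$.

By the chain rule, we can fix $i$ and $\ell^1,\dots,\ell^{i-1}$ so that the entropy of $\sigma_i$, given $\ell^i$ and $\sigma_1,\dots,\sigma_{i-1}$, is at most $\zeta$. Define the classes by the signs of these fixed forms. Two independent draws from a law $(p_s)$ differ with probability $\sum p_s(1-p_s)\le\sum p_s\log(1/p_s)$, which gives the result. ■

### 3.2. Componentwise products

Products and functions of vectors of $\mathbb R^r$ are taken componentwise. Scalars are identified with constant vectors, and $1_\Gamma$ is the indicator vector of $\Gamma\subset[r]$.

A *spanner* of a finite family of vectors is a linearly independent subfamily $(b_i)$ whose parallelepiped $\sum_i[-1,1]b_i$ contains the whole family. By Cramer's rule, a basis of maximal volume is a spanner (see [1]).

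**Lemma 3.2.** *(i) Let $z_1,\dots,z_p\in\mathbb R^r$, $p\ge1$, have their coordinates in $\Gamma$ bounded by $1/(2r)$ in modulus. Then $1_\Gamma z_1\cdots z_p$ is an absolutely convex combination of the vectors $1_\Gamma\prod_{s\in I}z_s$ with $I\subset[p]$ and $1\le|I|\le r$.*

*(ii) Let $\mathcal E\subset\mathbb R^r$ be compact, convex and symmetric, and let $\rho_i=\max_{z\in\mathcal E}|z_i|$. There is a set $\Gamma$ with*

$$\{i:\rho_i=0\}\subset\Gamma\subset\{i:\rho_i\le1/(2r)\}$$

*such that $1-1_\Gamma$ is a linear combination of products of between $1$ and $r^2+r$ elements of $\mathcal E$. The sum of the moduli of the coefficients is at most $K_r=e^{\mathrm{poly}(r)}$.*

*Proof.* (i) Let $p>r$ and $\Gamma=\{i_1,\dots,i_q\}$. Then

$$1_\Gamma\prod_{s\le q}(z_s-z_{s,i_s})\prod_{s>q}z_s=0.$$

Expanding gives $1_\Gamma z_1\cdots z_p$ as a combination of shorter nonempty subproducts, with total weight at most $(1+\frac1{2r})^r-1<1$. We conclude by induction on $p$.

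(ii) One of the intervals $(\theta,4r\theta]$ with $\theta=(4r)^{-l}$, $1\le l\le r+1$, contains no $\rho_i$. Let $\Gamma=\{i:\rho_i\le\theta\}$. For $i\notin\Gamma$, choose $z^{(i)}\in\mathcal E$ with $z^{(i)}_i=\rho_i$, and put

$$f=\prod_{i\notin\Gamma}\bigl(1-z^{(i)}/\rho_i\bigr). \tag{2}$$

Then $f=0$ outside $\Gamma$ and $f\ge3/4$ on $\Gamma$. Hence $1-1_\Gamma=(1-f)\prod_{j\in\Gamma}(1-f/f_j)$. This expression has no constant term, and the bound on its coefficients follows from $\rho_i>(4r)^{-r}$ for $i\notin\Gamma$. ■

### 3.3. Sums of covariance matrices

Let $h_1,\dots,h_d$ be independent centered vectors of $\mathbb R^r$ with covariances $G_k$. We put $G_T=\sum_{k\in T}G_k$, and we denote by $\mathcal E(G)$ the image of the Euclidean unit ball under $G^{1/2}$. The proof of (i) below is the leverage score argument of [6].

**Lemma 3.3.** *(i) Let $P\ge1$ be an integer and let $\gamma=2rP^2$. There are a partition of $[d]$ into possibly empty blocks $T_1,\dots,T_P$ and a set $J$ with $|J|\le\gamma$ such that $G_{J^c}\preceq\gamma G_{T_i}$ for all $i$.*

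*(ii) If $T_1,\dots,T_p$ are any disjoint sets, $z_i\in\mathcal E(G_{T_i})$ and $\psi$ is a linear form, then*

$$|\psi(z_1\cdots z_p)|\le\Bigl\|\psi\Bigl(\prod_k(1+h_k)\Bigr)\Bigr\|_{L^2}.$$

*Proof.* (i) Assign the indices to the blocks independently and uniformly. The number $l_{ki}=\operatorname{tr}(G_{T_i\cup\{k\}}^{+}G_k)$ does not depend on the assignment of $k$, and $\sum_{k\in T_i}l_{ki}\le r$. Hence some partition has $\sum_{k,i}l_{ki}\le rP^2$.

Let $J=\{k:\max_il_{ki}>1/2\}$. We have $G_k\preceq l_{ki}(G_k+G_{T_i})$, so $G_k\preceq2l_{ki}G_{T_i}$ for $k\notin J$. It remains to sum over these $k$.

(ii) Write $z_i=G_{T_i}y_i$, where $\phi_i=\langle y_i,\sum_{k\in T_i}h_k\rangle$ has variance at most one. By independence, $\mathbb E[\phi_1\cdots\phi_p\prod_k(1+h_k)]=z_1\cdots z_p$. The Cauchy–Schwarz inequality gives the result. ■

## 4. Polyhedral approximation of exponential sums

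For real coefficients $c_j$ and $s\in\mathbb R^r$, we write

$$a(s)=\sum_{j=1}^rc_je^{s_j},\qquad a_\Gamma(s)=\sum_{j\in\Gamma}c_je^{s_j},\qquad F=1_{\{a>0\}}.$$

In this section, $S=U_1+\dots+U_n$, where the $U_k$ are independent vectors of $\mathbb R^r$ taking at most $N$ values each. No assumption is made on these values.

**Proposition 4.1.** *There is a set $O\subset\{a>0\}$, which is a Boolean combination of at most $(2nN/\varepsilon)^{\mathrm{poly}(r)}$ half-spaces, such that $\mathbb P(F(S)\ne1_O(S))\le\varepsilon$.*

Let $\kappa=1/(10r)$. A *$\Gamma$-cell* is a polyhedron defined by at most $2r$ inequalities, together with a monomial $b(s)=\beta e^{s_j}$, $\beta\neq0$, such that $|a_\Gamma-b|\le\kappa|b|$ on the polyhedron.

*Proof.* Decrease the $c_j$ slightly and generically. This leaves $F(S)$ unchanged and ensures that no nonempty partial sum $a_D(S)$ ever vanishes. Apply Lemma 4.2 below, with accuracy $2^{-r}\varepsilon$, to every such $a_D$. In doing so we set the other coefficients to zero and replace $\Gamma$ by $\Gamma\cap D$.

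Consider any ordered partition $\Gamma_1,\dots,\Gamma_p$ of $[r]$ and any choice of listed $\Gamma_i$-cells, with monomials $b_i$ and $b_1>0$. Intersect these cells with the sets $\{|b_i|\le2\kappa b_1\}$, $i\ge2$, which are half-spaces or trivial. On the intersection,

$$a\ge\bigl(1-\kappa-2r\kappa(1+\kappa)\bigr)b_1>0.$$

Let $O$ be the union of all these intersections. The number of half-spaces involved is as claimed.

With probability at least $1-\varepsilon$, the conclusion of the lemma holds at $S$ for all $D$. Apply it to $D_1=[r]$, obtaining a necessarily nonempty $\Gamma_1$, then to $D_2=D_1\setminus\Gamma_1$, and so on. At the point $S$ we have $|a_{D_{i+1}}|\le\kappa|a_{D_i}|$. Therefore $b_1$ has the sign of $a$, and

$$|b_1|\ge\frac{1-\kappa}{1+\kappa}|a|,\qquad|b_i|\le\frac{1+\kappa}{1-\kappa}\,\kappa|a|\le2\kappa|b_1|\quad(i\ge2).$$

So $a(S)>0$ implies $S\in O$. ■

**Lemma 4.2.** *Suppose that $a(S)$ never vanishes. There is a list of at most $(2nN/\varepsilon)^{\mathrm{poly}(r)}$ cells such that, with probability at least $1-\varepsilon$, the point $S$ lies in a listed $\Gamma$-cell for some $\Gamma$ satisfying*

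$$|a(S)-a_\Gamma(S)|\le\kappa|a(S)|. \tag{3}$$

*Proof.* Put $P=r^2+2r$, $Q=rP^2$ and $m=Qr+r$. Choose $\eta=e^{-\mathrm{poly}(r)}$ so small that

$$\eta_1:=2P(4r)^P\eta\le\frac{\kappa}{2^{2mr}(K_r+1)}. \tag{4}$$

Put $\theta=(\eta/32)^r$ and $\tau=\varepsilon/(2^{r+2}mn^{2m})$. Choose an integer $M>r$ with

$$n^2r2^r(n^2M+1)^r(1-\tau)^{M-r}\le\varepsilon/4, \tag{5}$$

and put $\zeta=\varepsilon/(4P(n^2M+1)^P)$. We can take $M$ and $1/\zeta$ at most $(2n/\varepsilon)^{\mathrm{poly}(r)}$.

*Step 1: classes and samples.* Let $U=(U_1,\dots,U_n)$. For every interval $T\subset[n]$, we shall partition the values of $U_T=(U_k)_{k\in T}$ into classes. For singletons $T$, we use the partition into points.

A *sample* $\omega$ on $T$ is a redrawing of $U_T$ conditioned on its class. We denote by $\Delta_\omega$ the resulting change of $S$. A set $I$ of samples is *compatible* if their intervals are disjoint, and we then put $\Delta_I=\sum_{\omega\in I}\Delta_\omega$.

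For a sample $\omega$, an index $j$ and a point $s$, put

$$\alpha=a(s),\qquad\alpha'=e^{-\Delta_{\omega,j}}a(s+\Delta_\omega).$$

The *tests* of $\omega$ at $s$ are the following inequalities, for all $j\in[r]$ and $\rho\in\theta\mathbb Z\cap[-1,1]$:

$$|\alpha'-\rho\alpha|\le\theta|\alpha|,\qquad|\alpha-\rho\alpha'|\le\theta|\alpha'|,\qquad|\alpha'-\alpha|\le\eta|\alpha|. \tag{6}$$

Each test is decided by the signs of two linear forms in $e^s$.

We want the tests on one interval to be insensitive to redrawing another. Since each partition affects the tests seen by the others, we choose them by means of a finite game. The players are the intervals of length at least two. A strategy is a partition into at most $N_1=(3qr/\zeta)^{2r}$ classes, where $q=\lceil Cn^2r/\theta\rceil$. Draw one sample on every interval. The cost of player $T$, with sample $\omega$, is the probability that some test of a sample disjoint from $T$ has different outcomes at $S$ and at $S+\Delta_\omega$.

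Fix any mixed strategies of the other players. These tests are decided by at most $q$ linear forms in $\exp(\sum_{k\in T}U_k)$, and the forms are independent of $U_T$. By Lemma 3.1, player $T$ has a response of expected cost at most $\zeta$. Every finite game has an equilibrium in mixed strategies [14]. So there are independent random partitions for which all the expected costs are at most $\zeta$.

Draw these partitions, then $U$, then $M$ conditionally independent samples on every interval. Substituting samples into $U$ preserves its joint law with the partitions and with the samples on disjoint intervals. Making the substitutions one at a time and taking a union bound, we obtain the following property with probability at least $1-\varepsilon/4$.

> (R) For every compatible set $I\cup\{\omega\}$ of at most $P$ samples, with $\omega\notin I$, the tests of $\omega$ have the same outcomes at $S$ and at $S+\Delta_I$.

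We assume (R) in Steps 2 to 4.

*Step 2: choice of a monomial.* Call $\omega$ *$j$-stable* if the last test in (6) holds at $S$ for the index $j$. We claim that, for some $j$, there are no $r$ compatible $j$-unstable samples.

Suppose that every $j$ has such a family. Among all these families, select a sample whose right endpoint is leftmost. Its interval meets at most one member of each other family. Delete those members and the family just used, and repeat. We obtain compatible samples $\omega_1,\dots,\omega_r$ such that $\omega_j$ is $j$-unstable.

For $I\subset[r]$, put

$$A_I=a\Bigl(S+\sum_{j\in I}\Delta_{\omega_j}\Bigr)\prod_{j\in I}e^{-\Delta_{\omega_j,j}}\ne0.$$

Then

$$\sum_I(-1)^{|I|}A_I=\sum_{i=1}^rc_ie^{S_i}\prod_{j=1}^r\bigl(1-e^{\Delta_{\omega_j,i}-\Delta_{\omega_j,j}}\bigr)=0. \tag{7}$$

For $\omega_j$ and the index $j$, one of the first two tests in (6) holds at $S$ with some value $\rho_j$. Instability gives $1-\rho_j\ge\eta/4$. By (R), the same test holds for every pair $(A_I,A_{I\cup\{j\}})$ with $j\notin I$.

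Let $I^*$ be the set of those $j$ for which the second test is used. Each ratio $A_I/A_{I^*}$ is a product, over $j\in I\triangle I^*$, of numbers within $\theta$ of $\rho_j$. So (7) gives

$$(\eta/4)^r\le\prod_j(1-\rho_j)\le2^r\bigl((1+\theta)^r-1\bigr)\le2^{r+1}r\theta<(\eta/4)^r.$$

This contradiction proves the claim. We fix such a $j$ and omit it when speaking of stability.

*Step 3: construction of a cell.* Define

$$\delta_\omega=e^{\Delta_\omega-\Delta_{\omega,j}}-1\in\mathbb R^r,\qquad\psi(z)=\frac1{a(S)}\sum_ic_ie^{S_i}z_i.$$

Let $I$ be a compatible set of at most $P$ stable samples. By (R), $|\psi(\prod_{\omega\in I}(1+\delta_\omega))-1|\le2P\eta$. If $I$ is nonempty, inclusion–exclusion gives

$$\Bigl|\psi\Bigl(\prod_{\omega\in I}\delta_\omega\Bigr)\Bigr|\le2^{P+1}P\eta. \tag{8}$$

We need a similar estimate in which factors may be repeated. Call $\omega$ *repeatable* if there is a compatible set of stable samples, divided into $Q$ layers of at most $r$ samples, such that $\delta_\omega\in\sum_{\omega'\in\mathcal L}[-1,1]\delta_{\omega'}$ for every layer $\mathcal L$.

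Any $m$ compatible samples include a repeatable one. Indeed, at least $Qr+1$ of them are stable. We can remove $Q$ successive spanners from these, and any remaining sample is repeatable.

Take $p$ repeatable samples, $1\le p\le P$, with repetitions allowed. Choose one layer for each of them, independently and uniformly. Two families of at most $Qr$ disjoint intervals have at most $2Qr$ intersecting pairs, since in such a pair one interval contains the left endpoint of the other. So the probability that two of the chosen layers meet is at most $\binom P2\,2r/Q<1$. Hence the layers can be chosen mutually disjoint.

Let $\mathcal E$ be the absolutely convex hull of the vectors $2\delta_\omega$ with $\omega$ repeatable. Expanding each factor in its layer and using (8), we get

$$|\psi(z_1\cdots z_p)|\le\eta_1\qquad(z_i\in\mathcal E,\ 1\le p\le P).$$

Let $\Gamma$ be given by Lemma 3.2(ii). Since $P=(r^2+r)+r$, the two parts of that lemma yield

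$$|\psi(1_\Gamma)-1|\le K_r\eta_1,\qquad|\psi(1_\Gamma z_1\cdots z_p)|\le(K_r+1)\eta_1\quad\text{for all }p\ge1. \tag{9}$$

Choose a spanner of the vectors $(\Delta_\omega-\Delta_{\omega,j})|_\Gamma$ with $\omega$ repeatable, and let $\omega_1,\omega_2,\dots$ be the corresponding samples. Let $B$ be the set of $t\in\mathbb R^r$ such that $(t-t_j)|_\Gamma$ lies in the parallelepiped of this spanner. It is a symmetric polyhedron defined by at most $2r$ inequalities, and it contains $\Delta_\omega$ for every repeatable $\omega$.

For $t\in2mB$, we have $1_\Gamma e^{t-t_j}=1_\Gamma\prod_i(1+\delta_{\omega_i})^{y_i}$ with $|y_i|\le2m$. Expand the binomial series, recalling that $\delta_{\omega_i}\in\frac12\mathcal E$. Their total weight is at most $(1-\frac12)^{-2mr}$, so (9) and (4) give

$$|\psi(1_\Gamma e^{t-t_j})-1|\le\kappa.$$

Thus $S+2mB$ is a $\Gamma$-cell, with monomial $b(s)=a(S)e^{s_j-S_j}$. The case $t=0$ gives (3).

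*Step 4: mass of the cell.* Call an interval *good* if all its samples satisfy $\Delta_\omega\in B$. Singletons are good, and there are no $m$ disjoint intervals that fail to be good.

Starting from the left, remove the shortest initial interval that is not good, and repeat as long as possible. Each removed interval is a good interval followed by a singleton. We obtain a partition of $[n]$ into at most $2m$ good intervals.

The set $B$ is determined by $j$, $\Gamma$ and at most $r$ samples. Fix these data and an interval $T$. If a fresh sample on $T$ leaves $B$ with probability greater than $\tau$, then $T$ is good with probability at most $(1-\tau)^{M-r}$. By (5), outside an event of probability $\varepsilon/4$, a fresh sample on any good interval stays in $B$ with probability at least $1-\tau$.

Call a *box* a product of classes along a partition of $[n]$ into at most $2m$ intervals. We have shown that, with probability at least $1-\varepsilon/2$, there are a set $\Gamma$ satisfying (3) and a box containing $U$ such that summation maps a fraction at least $1-2m\tau$ of the box into one $\Gamma$-cell.

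*Step 5: the list.* Fix partitions into classes for which this last statement holds with probability at least $1-\varepsilon/2$ over $U$. For every box and every $\Gamma$, put one such cell in the list if there is one. The list has at most $2^rn^{2m}\max(N,N_1)^{2m}$ members.

The boxes associated with one partition of $[n]$ are disjoint. So the parts of boxes missed by their chosen cells have total probability at most $2^rn^{2m}\,2m\tau=\varepsilon/2$. This proves the lemma. ■

## 5. Separated representation of the Heaviside function

### 5.1. Trigonometric tensors

Let $\mathcal T(R)$ be the set of functions $\operatorname{Re}\sum_{i\le R}\beta_i\varsigma_iw_i$ with the following properties:

- the coefficients satisfy $\sum|\beta_i|\le R$;
- each $\varsigma_i$ is a real elementary tensor with values $\pm1$;
- each $w_i=\otimes_kw_i^k$ is complex, with $|w_i^k|\le1$ and $\sum_k\operatorname{Var}(w_i^k)\le R$.

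We have $\mathcal T(R)+\mathcal T(R')\subset\mathcal T(R+R')$ and $\mathcal T(R)\,\mathcal T(R')\subset\mathcal T(4RR')$.

The first assertion below is essentially the known separated representation of $\sin(x_1+\dots+x_d)$, see [2].

**Lemma 5.1.** *We have $\mathcal T(R)\subset\mathcal R^{\mathbb C}_{2R}\cap\mathcal R_{(d+1)R}$. Moreover, every $v\in\mathcal T(R)$ is within $\varepsilon$ in $L^4$ of a tensor with bounded real factors and rank at most $CR(R+\log(1/\varepsilon))$.*

*Proof.* Consider one term $w=\otimes w^k$. By moving phases into its coefficient, we may assume $m_k=\mathbb Ew^k\ge0$. The polynomial

$$p(t)=\otimes_k(\operatorname{Re}w^k+t\operatorname{Im}w^k)$$

has degree at most $d$, is a real elementary tensor for real $t$, and satisfies $p(\mathrm i)=w$. Interpolation at $d+1$ real nodes proves the first assertion.

For $|t|=2$, the $k$th factor is $m_k+z$, with $\mathbb Ez=0$ and $|z|\le3|w^k-m_k|\le6$. Its fourth absolute moment is therefore at most $1+C\operatorname{Var}(w^k)$, so $\|p(t)\|_{L^4}\le e^{CR}$. By Hermite's formula, interpolation at $q$ nodes of $[-\frac14,\frac14]$ has error at most $C(5/7)^qe^{CR}$ at $t=\mathrm i$. This proves the second assertion. ■

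The next lemma combines the small number of scales of a linear form (see [10], and Goemans' lemma in [17]) with random sampling of a Fourier expansion [4].

**Lemma 5.2.** *Let $\Sigma$ be the set of sums of at most $Z$ vectors, repetitions allowed, from a set of $D$ vectors of $\mathbb R^r$. Let $O$ be a Boolean combination of $h\ge1$ half-spaces. There are $W\le(2hDZ)^{\mathrm{poly}(r)}$, an integer $q\le CW^2DZ/\varepsilon^2$ and a function*

$$p(s)=\frac Wq\sum_{i=1}^q\cos(\langle\xi_i,s\rangle+\theta_i)$$

*such that $|p-1_O|\le\varepsilon$ on $\Sigma$.*

*Proof.* Define the norm of a function on $\Sigma$ as the infimum of the total variations of the measures whose Fourier transforms restrict to it. This norm is submultiplicative.

Let $\ell$ be an affine form. Suppose that it takes $k$ positive values on $\Sigma$, each at least twice the previous one. Their $2^k$ subset sums are distinct, and each is determined by $D+1$ integers between $0$ and $kZ$. So $2^k\le(kZ+1)^{D+1}$, which gives $k\le CD^2Z$.

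Take $\chi\in C_c^\infty(\frac12,2)$ with $\sum_{i\in\mathbb Z}\chi(2^{-i}t)=1$ for $t>0$. On $\Sigma$, the function $H(\ell)$ is then a sum of at most $CD^2Z$ functions $\chi(2^{-i}\ell)$. Hence every open or closed half-space has norm at most $CD^2Z$.

Enclose $\Sigma$ in a cube, cut the cube by the $h$ hyperplanes, and take the barycentric subdivision. In the cube, $O$ is a disjoint union of at most $(2h)^{\mathrm{poly}(r)}$ relatively open simplices, each defined by at most $2r+2$ inequalities. So $1_O$ has norm less than some $W\ge1$ as in the statement.

Thus $1_O(s)=W\,\mathbb E\cos(\langle\xi,s\rangle+\theta)$ on $\Sigma$, for a suitable random pair $(\xi,\theta)$. Since $\log|\Sigma|\le DZ$, Hoeffding's inequality and a union bound give the result. ■

### 5.2. Smoothing of independent sums

Now let $S=Y_1+\dots+Y_d$, where the $Y_k$ are arbitrary independent vectors of $\mathbb R^r$. Given an integer $L$, put

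$$\Delta=\sum_k\iota_k(Y'_k-Y''_k).$$

Here $Y'$ and $Y''$ are copies of $Y$, the $\iota_k$ are Bernoulli variables of mean $1/L$, and all of these are independent of each other and of $Y$. The use of random blocks in the next proof follows Peres [16].

**Lemma 5.3.** *For $0<\eta<1$, there is $L\le(2r/\eta)^C$, depending only on $r$ and $\eta$, such that $\mathbb P(F(S+t\Delta)\ne F(S))\le\eta$ for all coefficients $c_j$ and all $t\in[-1,1]$.*

*Proof.* Assign the indices independently and uniformly to $L$ blocks. Let $X_l^0,X_l^1,X_l^2$ be the sums over block $l$ for three independent copies of $Y$. Take independent uniform selectors $s_l\in\{0,1,2\}$, and put $\tilde S=\sum_lX_l^{s_l}$ and $\Delta_l=X_l^1-X_l^0$. Conditionally on $s_l=2$, the pair $(\tilde S,\Delta_l)$ has the law of $(S,\Delta)$.

Now condition on the blocks and the copies. Let $q=\lceil4r/\eta\rceil$, and let $\Xi$ be the list of all values $F(\tilde S+i\Delta_l)$ and $F(\tilde S+(i+t)\Delta_l)$, for $l\le L$ and $0\le i\le q$. It is determined by the signs of $2L(q+1)$ linear forms in $e^{\tilde S}$. Since the selectors are independent, the mutual informations $I_l$ between $\Xi$ and $s_l$ satisfy

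$$\sum_lI_l\le r\log(4L(q+1)+1).$$

Let $p_l(i,s)$ be the probability that $F(\tilde S+i\Delta_l)\neq F(\tilde S+(i+t)\Delta_l)$, given $s_l=s$. Pinsker's inequality gives $|p_l(i,s)-p_l(i,s')|\le\sqrt{6I_l}$. We also have $p_l(i,1)=p_l(i+1,0)$. Hence

$$p_l(0,2)\le p_l(i,0)+(i+1)\sqrt{6I_l}.$$

On a line, $a$ either vanishes identically or has fewer than $r$ zeros. So $\sum_{i<q}p_l(i,0)\le2r$. Averaging over $i<q$ and over $l$, we bound the required probability by

$$\frac{2r}q+q\sqrt{\frac{6r\log(4L(q+1)+1)}L}.$$

This is at most $\eta$ for a suitable $L\le(2r/\eta)^C$. ■

Given linearly independent vectors $b_1,\dots,b_\rho$, we write $|y|=\max|y_i|$ if $y=\sum y_ib_i$, and $|y|=\infty$ if $y$ is not in their span.

**Lemma 5.4.** *There is a moderate $\lambda\ge1$ such that, for every law $\pi$ on $[-1,1]$, there are linearly independent vectors $b_1,\dots,b_\rho$, $0\le\rho\le r$, and points $y_k$ with*

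$$\mathbb P\Bigl(F\Bigl(S+\sum_it_ib_i\Bigr)\ne F(S)\Bigr)\le\varepsilon,\qquad\sum_k\mathbb E\min(1,|Y_k-y_k|^2)\le\lambda.$$

*Here the $t_i$ have law $\pi$ and are independent of each other and of $Y$.*

*Proof.* Choose $m\le Cr^2$ with $(m+1)^r0.9^{m-r}<1/2$. Apply Lemma 5.3 with $\eta=\varepsilon/(2r(m+1)^r)$. Draw $m$ independent copies of $\Delta$, and let $(b_i)$ be a spanner of them.

Translates of $F$ have the same form as $F$. So, for any fixed set of at most $r$ copies, adding them one at a time changes $F$ with probability at most $r\eta$. By Markov's inequality, with probability at least $1/2$ the first est. imate holds for all these sets simultaneously, and in particular for the spanner.

If the parallelepiped of a given set of at most $r$ copies has $\Delta$-probability below $0.9$, it contains all the other copies with probability at most $0.9^{m-r}$. By the choice of $m$, we may therefore also assume that $\mathbb P(|\Delta|\le1)\ge0.9$.

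Whenever $|\langle\xi,b_i\rangle|\le1/r$ for all $i$, it follows that

$$\frac13\le\mathbb E\cos\langle\xi,\Delta\rangle\le\exp\Bigl(-\frac1L\sum_k\mathbb E\bigl(1-\cos\langle\xi,Y_k'-Y_k''\rangle\bigr)\Bigr).$$

So the sum in the exponent is at most $L\log3$. Complete $(b_i)$ to a basis. Average over $\xi$, with the first $\rho$ dual coordinates uniform in $[-1/r,1/r]$ and the others uniform in $[-A,A]$, and let $A\to\infty$. This gives

$$\sum_k\mathbb E\min(1,|Y'_k-Y''_k|^2)\le Cr^2L.$$

It remains to fix suitable values $y_k$ of the $Y''_k$. ■

### 5.3. Approximation result

**Proposition 5.5.** *Let $u$ have the form (1) with real measurable factors, not necessarily integrable. There are a moderate $R$ and $v\in\mathcal T(R)$ such that $0\le v\le1$ and $\mathbb E|H(u)-v|\le\varepsilon$.*

*Proof.* It suffices to obtain an error $C\varepsilon$.

*Step 1: signs and zeros.* Subtract a small positive constant that is not an atom of the law of $u$. Then replace the zero values of the factors by a sufficiently small positive number. This changes $H(u)$ with arbitrarily small probability and raises the rank by one. So we may assume that no factor vanishes.

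Let $\varsigma_j$ be the sign of the $j$th term, and let $Y_k=(\log|w_j^k|)_{j\le r}$. Then

$$H(u)=\sum_{c\in\{\pm1\}^r}H\Bigl(\sum_jc_je^{S_j}\Bigr)\prod_j\frac{1+c_j\varsigma_j}2.$$

The products form a partition of unity in $\mathcal T(2^r)$. It is thus enough to treat $F(S)$, since replacing $\varepsilon$ by $2^{-r}\varepsilon$ preserves moderate bounds.

*Step 2: reduction to few variables.* Let $\lambda$ be as in Lemma 5.4. Choose a moderate $A\ge2$ with $r\lambda/(A-1)^2\le\varepsilon$. Let the $t_i$ be independent variables on $[-A,A]$ whose density is the normalized Fejér kernel of period $2A$ and degree $M$. Choose $M$ moderate with $\mathbb P(|t_i|>1)\le CA/M\le\varepsilon/r$.

Apply Lemma 5.4 to this law conditioned on $[-1,1]$. After a translation we may assume $y_k=0$. Put $t=\sum t_ib_i$, so that $\mathbb P(F(S+t)\ne F(S))\le2\varepsilon$.

Say that $k$ *jumps* if $|Y_k|>1$. The probabilities $p_k$ of these events have sum at most $\lambda$. For a number $\tau\le1/2$ to be chosen, call $k$ *heavy* if $p_k\ge\tau$, and *light* otherwise. Make each heavy index a group, and divide the light indices into groups with $\sum p_k\le2\tau$. This can be done with $n\le2\lambda/\tau+1$ groups in all.

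Put $Y_k^\sharp=0$ if $k$ is light and does not jump, and $Y_k^\sharp=Y_k$ otherwise. Let $V_g$ be the sum of the $Y^\sharp_k$ over group $g$, and put $X=\sum_k(Y_k-Y_k^\sharp)$. The vector $X$ lies in the span of the $b_i$, and each of its coordinates has variance at most $\lambda$.

Let $V_0$ be $X+t$, reduced coordinatewise modulo $2A$ into the cube centered at $\mathbb EX$. By Chebyshev's inequality,

$$\mathbb P\bigl(F(V_0+\dots+V_n)\ne F(S)\bigr)\le C\varepsilon.$$

The vectors $V_1,\dots,V_n$ are independent, and $V_0$ is nearly independent of them. To see this, add to $X$, for each light $k$ that jumps, an independent vector $\hat Y_k$ having the law of $Y_k$ given that it does not jump. The result $\hat X$ is independent of $(V_1,\dots,V_n)$, and

$$\mathbb E|\hat X-X|\le\sum_{k\text{ light}}p_k\,\mathbb E|\hat Y_k|\le(\tau\lambda)^{1/2}(2\lambda)^{1/2}.$$

The derivative of the periodic Fejér density has $L^1$ norm at most $CM$. So the law of $(V_0,\dots,V_n)$ is within $CrM\lambda\sqrt\tau$, in total variation, of the law of independent vectors $(U_0,\dots,U_n)$. We choose $1/\tau$ moderate such that this distance and $2\tau\lambda$ are at most $\varepsilon$.

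*Step 3: a polyhedral set.* Apply Lemma 3.1 successively to $e^{U_0},\dots,e^{U_n}$, with $q=1$ and $\zeta=\varepsilon/(n+1)$. Each time, choose one representative per class. By averaging, some choice has error at most $\zeta$. We obtain maps $\varphi_g:\mathbb R^r\to\mathbb R^r$ with moderately many values such that

$$\mathbb P\Bigl(F\Bigl(\sum_g\varphi_g(U_g)\Bigr)\ne F\Bigl(\sum_gU_g\Bigr)\Bigr)\le\varepsilon.$$

At each stage we can require $\varphi_g(0)=0$, since this does not increase the error.

Proposition 4.1, applied to the $\varphi_g(U_g)$, gives a Boolean combination $O$ of moderately many half-spaces. Writing $g(k)$ for the group of $k$, put

$$S^*=\varphi_0(V_0)+\sum_{k=1}^d\varphi_{g(k)}(Y^\sharp_k).$$

This equals $\sum_g\varphi_g(V_g)$ unless some light group has two jumps, an event of probability at most $2\tau\lambda$. Consequently,

$$\mathbb P(1_O(S^*)\ne F(S))\le C\varepsilon. \tag{10}$$

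*Step 4: the separated form.* Let $\nu$ be the number of light indices that jump, and put $\sigma=\varepsilon/\lambda$. Apply Lemma 5.2 to the set of all representatives, with $Z=n+1+Z_0$. Since $\log W$ grows only logarithmically with $Z_0$, there is a moderate integer $Z_0\ge1/\sigma$ such that $W(1-\sigma)^{Z_0}\le\varepsilon$. Define

$$v_0=(1-\sigma)^\nu\,\mathbb E_t\,p(S^*).$$

Where $\nu\le Z_0$, we have $S^*\in\Sigma$. Elsewhere, $|v_0|\le\varepsilon$. So at every point $-\varepsilon\le v_0\le1+\varepsilon$, and

$$|v_0-F(S)|\le\sigma\nu+\varepsilon+\mathbb E_t|1_O(S^*)-F(S)|.$$

By (10), $v=(v_0+\varepsilon)/(1+2\varepsilon)$ has the required bounds and accuracy.

It remains to check the form of $v_0$. For each frequency $\xi$ of $p$, the function $\mathbb E_te^{\mathrm i\langle\xi,\varphi_0(V_0)\rangle}$ is a Fejér mean evaluated at $X$. It is a trigonometric polynomial in the coordinates of $X$, with at most $(2M+1)^r$ coefficients, each of modulus at most one.

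Now $X$, $\nu$ and $\sum_k\varphi_{g(k)}(Y_k^\sharp)$ are sums of univariate functions. So $v_0$ is the real part of a combination of moderately many elementary tensors, with moderate total weight and with factors bounded by one. For a light index that does not jump, each factor is within $CrM|Y_k|$ of $1$. The variances of the factors of any one term therefore sum to at most $n+Cr^2M^2\lambda$. Hence $v\in\mathcal T(R)$ with $R$ moderate. ■

**Corollary 5.6.** *Let $f$ be a product of $\mathrm{poly}(r)$ functions of the form $H(u)$ or $1-H(u)$, where each $u$ is as in Proposition 5.5 with at most $r+1$ terms. Then $f$ is within $\varepsilon$ in $L^2$ of a nonnegative tensor of moderate rank with bounded real factors.*

*Proof.* Multiply the approximations given by Proposition 5.5. As they take values in $[0,1]$, a small $L^1$ error gives a small $L^4$ error. By Lemma 5.1, there is a tensor $\tilde v$ of moderate rank, with bounded real factors, such that $\|f-\tilde v\|_{L^4}\le\varepsilon/3$. Since $f=f^2$,

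$$\|f-\tilde v^2\|\le\|f-\tilde v\|_{L^4}\|f+\tilde v\|_{L^4}\le\varepsilon.\qquad■$$

*Proof of Theorem 2.1.* With $q=\lceil2/\varepsilon\rceil$, the function $\Phi(u)$ is uniformly within $\varepsilon/2$ of $\frac1q\sum_{l=1}^q1_{\{\Phi(u)>l/q\}}$. Each of these indicators is constant, or has the form $H(u-t)$ or $1-H(t-u)$. Corollary 5.6 gives (i). Proposition 5.5, with accuracy $\varepsilon^2/4$, and Lemma 5.1 give (ii). ■

## 6. Separated representation of the positive part

Although $[u]_+=uH(u)$, Theorem 2.2 does not follow directly from Theorem 2.1. The reason is that $u^2\mu$ may be concentrated on a set of very small measure. We therefore dominate it by a few product measures.

**Lemma 6.1.** *Let $u\in\mathcal R_r$. Suppose that its factors vanish nowhere and that no two factors in the same variable are orthogonal. There are $q\le2r^2$ positive elementary tensors $E_1,\dots,E_q$ of norm one such that, almost everywhere,*

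$$|u|\le e^{\mathrm{poly}(r)}\|u\|\max_iE_i.$$

*Proof.* Write $u=\sum_jc_jw_j$, with factors of norm one. The $E_i$ will depend only on the $w_j$. Put $P=r^2+2r$ and $\gamma=2rP^2$.

*Step 1: removal of a few variables.* Say that $k$ *separates* $i$ and $j$ if $\langle w_i^k,w_j^k\rangle^2<1/2$. As long as some pair is separated by between $1$ and $\gamma$ of the remaining variables, remove those variables. The removed set $J_0$ has at most $r^2\gamma$ elements.

For $k\in J_0$, let $\Lambda_k$ be the pointwise Euclidean norm of an orthonormal basis of $\operatorname{span}_j(w_j^k)$. Then $\|\Lambda_k\|\le\sqrt r$, and

$$\|u(x_{J_0},\cdot)\|\le\|u\|\prod_{k\in J_0}\Lambda_k(x_k).$$

It suffices to treat these sections. We may thus assume that every pair is separated by no variable or by more than $\gamma$ variables.

*Step 2: bounds on products.* Fix $j$ and work with the product probability measure $w_j^2\mu$. Put

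$$m_{ki}=\langle w_i^k,w_j^k\rangle,\qquad h_k=\Bigl(\frac{w_i^k}{m_{ki}w_j^k}-1\Bigr)_{i\le r},\qquad\psi(z)=\sum_ic_iz_i\prod_km_{ki},$$

where the inner products are those of $L^2(\mu_k)$. The $h_k$ are independent and centered, with covariances satisfying $(G_k)_{ii}=m_{ki}^{-2}-1$. Moreover $u/w_j=\psi(\prod_k(1+h_k))$, and this function has norm $\|u\|$ for the new measure.

Take the blocks and the set $J$ from Lemma 3.3(i). Apply Lemma 3.2(ii) to $\mathcal E=\mathcal E(G_{J^c})$. The resulting set $\Gamma$ contains $j$.

For $i\in\Gamma$ we have $(G_{J^c})_{ii}<1$, so only variables of $J$ can separate $i$ and $j$. By Step 1, none does. Thus $(G_k)_{ii}\le1$ for all $k$ and all $i\in\Gamma$.

Call a product *admissible* if it consists of any number of elements of $\mathcal E$ and of at most one element of $\frac1{2r}\mathcal E(G_k)$ for each $k\in J$. An admissible product $z$ with at most $P$ factors satisfies $|\psi(z)|\le\gamma^{P/2}\|u\|$. To see this, apply Lemma 3.3(ii), using the singletons $\{k\}$ for the factors of the second kind, and distinct blocks avoiding these singletons for the others.

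Both parts of Lemma 3.2 then give

$$|\psi(1_\Gamma z)|\le(K_r+1)\gamma^{P/2}\|u\| \tag{11}$$

for every admissible product $z$, including the empty one.

*Step 3: an envelope for a partial sum.* Let $|\cdot|$ and $|\cdot|_k$ be the Euclidean norms whose unit balls are $\mathcal E$ and $\mathcal E(G_k)$ in their respective spans. Then $\sum_{k\notin J}\mathbb E|h_k|^2\le r$ and $\mathbb E|h_k|_k^2\le r$.

For $k\notin J$, put $h'_k=h_k$ and $g_k=1+|h_k|^2$ if $|h_k|\le1/r$. Otherwise put $h'_k=0$ and $g_k=1+|h_k|$. Expand in power series the right side of

$$\prod_k(1+h_k)=\prod_{k\in J}(1+h_k)\cdot\exp\Bigl(\sum_{k\notin J}h'_k\Bigr)\prod_{k\notin J}(1+h_k)e^{-h'_k}.$$

The series of $(1+z)e^{-z}$ has absolute sum at most $1+|z|^2$ for $|z|\le1$. By (11), the partial sum $u_\Gamma=\sum_{i\in\Gamma}c_iw_i$ satisfies

$$|u_\Gamma|\le e^{\mathrm{poly}(r)}\|u\|\,\max_y\ |w_j|\prod_{k\in J}(1+2r|h_k|_k)\prod_{k\notin J}g_ke^{r\,y(h_k')}.$$

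Here $y$ ranges over the orthonormal coordinate forms of $|\cdot|$ and their negatives, with $y=0$ if $\mathcal E=\{0\}$.

The maximum is over at most $2r$ positive elementary tensors. Since $|\mathbb Eh'_k|\le r\mathbb E|h_k|^2$, we have

$$\mathbb E\,g_k^2e^{2r\,y(h'_k)}\le1+Cr^2\,\mathbb E|h_k|^2.$$

Each factor with $k\in J$ has norm at most $1+2r^{3/2}$. So these elementary tensors have norms at most $e^{\mathrm{poly}(r)}$ in $L^2(\mu)$.

In particular, $\|u-u_\Gamma\|\le e^{\mathrm{poly}(r)}\|u\|$. We repeat Steps 2 and 3 for $u-u_\Gamma$, which has fewer terms. The lemma follows after at most $r$ repetitions. ■

*Proof of Theorem 2.2.* The positive part is continuous on $V$. Adding a small generic constant to the factors, and changing them on null sets, we may assume the hypotheses of Lemma 6.1. Normalize so that $\|u\|=1$. Then $|u|\le A\max_iE_i$ with $A=e^{\mathrm{poly}(r)}$.

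Let $D_i$ be the set on which $i$ is the first index maximizing $E_i$. With $\tau=\varepsilon/(2\sqrt q)$, put

$$g=\tau\sum_{i=1}^q\sum_{1\le l\le A/\tau}E_if_{il},\qquad f_{il}=1_{D_i}H(u-l\tau E_i).$$

Then $|[u]_+-g|\le\tau\max_iE_i$, and hence $\|[u]_+-g\|\le\varepsilon/2$.

The function $1_{D_i}$ is a product of factors $H(E_i-E_{i'})$ and $1-H(E_{i'}-E_i)$. So Corollary 5.6 applies to $f_{il}$ for the product probability measure $E_i^2\mu$. Use it with accuracy $\varepsilon/(2qA)$, and substitute the approximations into $g$. The result is nonnegative, has moderate rank, and is within $\varepsilon/2$ of $g$. ■

## 7. Examples and lower bounds

This section proves the three parts of Theorem 2.4.

### 7.1. Two-sided bounds with real factors

Let $u=\prod_ke^{x_k}-1$ on $\{-1,1\}^d$. The fourth moment inequality gives $\mathbb E|\sum x_k|\ge\sqrt{d/3}$. If $0\le v\le1$ and $\|H(u)-v\|\le1/6$, it follows that $\mathbb E[v\sum x_k]>\sqrt d/10$.

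Let $v$ have rank $R$. After a small perturbation of its factors, we can write

$$v=\psi\Bigl(\prod_k(1+x_k\delta_k)\Bigr),\qquad|v|\le2,\qquad\sum_k\psi(\delta_k)\ge\sqrt d/10,$$

with $\delta_k\in\mathbb R^R$ and $\psi$ linear.

Apply Lemma 3.3(i) to $h_k=x_k\delta_k$, with $P=2R+1$ and $\gamma=2RP^2$. For some block $T_0$, the set $T=T_0\setminus J$ and the vector $y=\sum_{k\in T}\delta_k$ satisfy

$$\psi(y)\ge\sqrt d/(10P)-2\gamma.$$

Let $|\cdot|$ be the norm with unit ball $\mathcal E=\gamma^{-1/2}\mathcal E(G_{J^c})$. Then $\sum_{k\in T}|\delta_k|^2\le\gamma R$ and $|y|\le\sqrt{d\gamma R}$.

For $|s|\le1$, put $\psi_s(z)=\psi(z\prod_{k\in T}(1+s\delta_k))$. The function $\psi_s(\prod_{k\notin T_0}(1+h_k))$ is an average of values of $v$. Lemma 3.3(ii), applied to the other blocks, therefore gives $|\psi_s(z_1\cdots z_p)|\le2$ for $z_i\in\mathcal E$ and $0\le p\le2R$.

Put $\theta=80PR\sqrt{\gamma R}$ and $\Gamma=\{i:\max_{z\in\mathcal E}|z_i|\le\theta\}$, and define $f$ by (2). For $p\le R$,

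$$|\psi_s(fz_1\cdots z_p)-\psi_s(z_1\cdots z_p)|\le4R/\theta. \tag{12}$$

Since $f$ is supported in $\Gamma$, Lemma 3.2(i) gives $|\psi_s(fz_1\cdots z_p)|\le6$ for all $p\ge0$ and all $z_i\in\mathcal E/(2R\theta)$.

Consider the real exponential sum

$$g(s)=\psi(fe^{sy})=\psi_s\Bigl(f\prod_{k\in T}\frac{e^{s\delta_k}}{1+s\delta_k}\Bigr),$$

where the last product is taken on the coordinates in $\Gamma$. The series of $e^z/(1+z)$ has absolute sum at most $1+2|z|^2$ for $|z|\le1/2$. With $\Theta=2R\theta\sqrt{\gamma R}$, we obtain $|g(s)|\le6e^{1/2}<10$ for $|s|\le1/(2\Theta)$.

Borwein and Erdélyi [3] proved that a real linear combination of $R$ real exponentials satisfies

$$|g'(0)|\le(2R-1)\,\ell^{-1}\max_{[-\ell,\ell]}|g|\qquad(\ell>0).$$

Hence $|\psi(fy)|\le40R\Theta$. By (12), $|\psi(fy)-\psi(y)|\le\sqrt d/(20P)$. Therefore

$$\sqrt d\le20P(2\gamma+40R\Theta)\le CR^9,$$

which proves (i). ■

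By Theorem 2.1(i), the same function has nonnegative approximations of any fixed accuracy whose real rank is independent of $d$. The growth of the rank is thus caused by imposing the second bound.

### 7.2. Dependence on the rank

In the remaining examples, constants may depend on $r=2q+1$. On the product of two $q$-dimensional tori, let

$$u_0(x,y)=\sum_{i=1}^q\cos(x_i-y_i)-q+\tfrac12\in\mathcal R_r.$$

Then $H(u_0)=\chi(x-y)$, where $\chi$ is the indicator of a smooth convex body with positive curvature, or of an interval if $q=1$. The singular values of this kernel are the numbers $|\hat\chi(k)|$. By Herz's estimate [12], $|\hat\chi(k)|\le C|k|^{-(q+1)/2}$.

For small $h$, Parseval's identity gives

$$c|h|\le\|\chi(\cdot+h)-\chi\|^2\le C|h|^2L+4\sum_{|k|>L}|\hat\chi(k)|^2.$$

Taking $|h|$ to be a small multiple of $1/L$ shows that the last sum is at least $c/L$. Removing $R$ of its terms lowers it by at most $CRL^{-q-1}$. Taking $L$ to be a large multiple of $R^{1/q}$, we obtain $e_R(H(u_0))^2\ge cR^{-1/q}$, which proves (ii). ■

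### 7.3. The tensor train format

Let $u=\prod_{i\le d/2}u_0(x_{2i-1},x_{2i})$. Its tensor train ranks, that is, the ranks of its unfoldings between consecutive variables, are at most $r$. We have $\operatorname{sgn}u=s^{\otimes d/2}$, where $s=\operatorname{sgn}u_0$ has norm one.

Let $w$ have tensor train ranks at most $R$. Each of its slices in the first two variables has rank at most $R$. Contracting these variables with $s$ therefore multiplies the squared norm by at most $1-e_R(s)^2$, and it does not increase the other ranks. By induction,

$$\langle\operatorname{sgn}u,w\rangle^2\le(1-e_R(s)^2)^{d/2}\|w\|^2.$$

If $\|H(u)-v\|\le1/6$ and $w=2v-1$, the left side is at least $\frac89\|w\|^2>0$. Hence $e_R(s)^2\le C/d$, and section 7.2 gives $R\ge cd^q$. The ranks of $v$ and $w$ differ by at most one, which proves (iii). ■

## 8. Conclusion

In this paper, we have proved that the positive part and the Heaviside function of a real separated tensor converge in canonical rank at an algebraic rate which does not depend on the order, for every product probability measure. This shows that the separated representations sought in [15] exist. For fixed initial rank and accuracy, nonnegativity can be imposed exactly with no dependence on the order. With real factors, the worst-case rank needed for two-sided bounds lies between constant multiples of $d^{1/18}$ and of $d$, for $r\ge2$ and $\varepsilon\le1/6$.

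Several questions remain open. We have not optimized the polynomial in the exponent, and the lower bound of section 7.2 is only linear in $r$. The exact power of $d$ for two-sided bounds is not determined. Finally, our constants are far too large for direct use, and practical algorithms that exploit these rank bounds remain to be designed.
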